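# A Long-Time Theory for Kernel Alignment with Random Features at the Equilibrium of Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the kernel that the particle stochastic gradient descent (SGD) of Khuzani, Shen, Shahrampour and Xing learns when the two classes have the same law, as they do at the equilibrium of an MMD GAN. For bounded data of correlation dimension $d_0$, the mean-field bandwidth at time $\tau$ is $\tau^{-1/(d_0+2)}$, up to logarithms. For data with an $H^1$ density on $\mathbb R^d$, we find the shape of the kernel for the stochastic algorithm itself. With $N$ Fourier features and $N\ll m\ll N^{2+2/d}$ iterations, the rescaled kernel converges to a Bessel kernel that depends only on $d$. The bound is non-asymptotic and allows a small difference between the classes. The horizon $N^{2+2/d}$ is sharp in every dimension: for a class of isotropic data, the frequencies spread diffusively beyond it, and the kernel is Gaussian once $m\gg N^4$. The main tool is an optimal transport problem whose potentials have bounded Laplacian.

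## 1. Introduction

A translation-invariant kernel is determined by the distribution of its Fourier frequencies [2], so it can be learned by moving a sample of those frequencies. Khuzani *et al.* [1] move the frequencies by SGD on a kernel alignment risk, and use the result in classifiers and in generative adversarial networks based on the maximum mean discrepancy (MMD GANs). Their mean-field equation describes $N$ frequencies for $O(N)$ iterations. They propose its stationary solution as a source of good kernels, and report a simulation in which the frequencies appear to become Gaussian.

In a GAN, the generator works to make the two classes identical. This raises a question: *what kernel does the algorithm learn once the generator has succeeded?* The same question arises under the null hypothesis of the two-sample test in [1]. Our contributions are as follows.

- We show that the mean-field flow does not settle. Its bandwidth and its excess risk obey power laws whose exponents are set by the intrinsic dimension of the data.
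- We prove that, for data with an $H^1$ density, the particle SGD learns an explicit Bessel kernel. The limit is isotropic even when the data are not. The data enter only through the bandwidth, and only by the $L^2$ norm of their density.
- We show that this law lasts for $o(N^{2+2/d})$ iterations, and in general no longer.
- We prove that a Gaussian kernel does eventually appear for a class of isotropic data. It is produced by the sampling noise, which the mean-field equation discards.

### 1.1. Related works

Later variants of [1] learn radial kernels [3] or add Coulomb repulsion [4]. Long-time results for flows of positive definite energies are available on compact spaces. Lin and Rigollet [5] use entropy to prove convergence to the uniform measure, and Chizat *et al.* [6] obtain rates for kernel discrepancies on the torus. Our frequency space is not compact, and the energy has no minimizer.

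The Bessel kernel is the Fourier transform of the Barenblatt profile of the porous medium equation. Leverentz, Topaz and Bernoff [7] predicted this profile for spreading one-dimensional swarms, by formal asymptotics and simulation. Rigorous derivations of the porous medium equation from short-range repulsion go back to Oelschläger [8] and to Lions and Mas-Gallic [9]. The particle approximation of [10] requires exponentially many particles. Rates for the continuum nonlocal-to-local limit are proved in [11, 12]. The recent preprint [13] addresses the full moderate interaction regime, which is $R^d\ll N$ in the notation below, and we claim no novelty for that scaling as such.

To our knowledge, these results do not cover the present algorithm, in which all particles are driven by the *same* random sample. After $N^2$ iterations, the noise accumulated by a particle is as large as the range of the interaction. The algorithm is then no longer a small perturbation of a gradient flow, and its energy need not decrease. Our proof of the Bessel law therefore uses no energy dissipation.

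Several ingredients are borrowed. Entropy production as a regularity estimate comes from [9], and it is combined with a Wasserstein variational inequality in [12]. The displacement convexity computations follow [14, 15, 16]. Constrained transport potentials appear, for other purposes, in [17, 18]. That convex envelopes preserve supersolutions is an idea of Alvarez, Lasry and Lions [19], and our first variation follows Gangbo [20]. The new step is Lemma A.4: a bound on the Laplacian of the potential preserves both the displacement convexity inequality and convexity in the particle positions.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Kernel learning near the equilibrium

### 2.1. Particle SGD with Fourier features

Let $y$ be uniform on $\{-1,1\}$, and let $x\in\mathbb R^d$ have law $P_\pm$ given $y=\pm1$. For an independent copy $(\tilde x,\tilde y)$, put $z=x-\tilde x$ and $Y=y\tilde y$. Let $\nu$ be the law of $z$.

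We use the paired cosine and sine features of [2], which amounts to averaging over the random phase. Frequencies $\xi^1,\dots,\xi^N$ define the kernel
$$K(z)=\frac1N\sum_{k=1}^N\cos(z\cdot\xi^k)=\widehat\mu(z),\qquad \mu=\frac1{2N}\sum_{k=1}^N(\delta_{\xi^k}+\delta_{-\xi^k}),$$
where $\widehat\mu(z)=\int e^{iz\cdot\xi}\mu(d\xi)$. For fixed $\alpha>0$, the alignment risk is $\alpha^{-1}\mathbb E(\alpha Y-K(z))^2$. With independent samples $(Y_m,z_m)$, the particle SGD is
$$\xi^k_{m+1}=\xi^k_m-h\Big(Y_m-\frac{K_m(z_m)}{\alpha}\Big)\,z_m\sin(z_m\cdot\xi^k_m).\tag{1}$$
The step size in [1] is $h=\eta/N$. As in the recursion displayed there, no projection is applied. We take the sign that decreases the risk; the display in [1] has the opposite sign. We write $\mu_m$ and $K_m$ for the measure and the kernel after $m$ iterations, and set
$$\theta=h/\alpha,\qquad \tau=m\theta .$$

### 2.2. The mean-field equation

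Define $G(\xi)=\mathbb E\cos(z\cdot\xi)$ and $V(\xi)=\mathbb E[Y\cos(z\cdot\xi)]$. Given the past, a particle at $\xi$ has mean increment
$$-\theta\,\nabla G*\mu_m(\xi)+h\nabla V(\xi).\tag{2}$$

We call $P_+=P_-$ the *equilibrium*. There $Y$ is independent of $z$, the potential $V$ vanishes, and the risk equals $\alpha+Q(\mu)/\alpha$, where
$$Q(\mu)=\int\widehat\mu^{\,2}\,d\nu .$$
The mean-field equation becomes
$$\partial_\tau\bar\mu_\tau=\nabla\cdot(\bar\mu_\tau\,\nabla G*\bar\mu_\tau).\tag{3}$$
For bounded data, all derivatives of $G$ are bounded, so (3) has a unique global solution, given by characteristics. We write $M(\mu)=\int|\xi|^2d\mu$. The bandwidth of the kernel is measured by $M^{-1/2}$.

## 3. Main results: bandwidth, shape and horizon

### 3.1. Assumptions

- **(A.1)** The laws $P_\pm$ have bounded support.
- **(A.2)** The initial frequencies are i.i.d. with a bounded density $f_0$ of finite second moment, and are independent of the samples. Equation (3) starts from the symmetrization of $f_0$.
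- **(A.3)** The laws $P_\pm$ have densities $p_\pm\in H^1(\mathbb R^d)$. With $p=(p_++p_-)/2$ and $q=(p_+-p_-)/2$, the signal strength $\gamma=\|q\|_{H^1}^2$ is at most $1$.

Constants $c,C,h_0>0$ depend only on $d$, $\alpha$, $f_0$ and the law of $x$.

### 3.2. Bandwidth and intrinsic dimension

Our first result needs no density. It is stated in terms of the correlation dimension [21], and covers uniform measures on compact submanifolds and on Ahlfors regular fractals.

**Theorem 3.1** (Power laws for the mean-field flow). *Assume (A.1), (A.2) and $P_+=P_-$. Suppose that, for some $d_0>0$, we have $\mathbb P(|x-\tilde x|\le r)\asymp r^{d_0}$ for $0<r\le1$. Then, for all large $\tau$,*
$$c\Big(\frac{\tau}{\log\tau}\Big)^{\frac2{d_0+2}}\le M(\bar\mu_\tau)\le C\,\tau^{\frac2{d_0+2}}(\log\tau)^{\frac{d_0}{d_0+2}},$$
$$c\,\tau^{-\frac{d_0}{d_0+2}}(\log\tau)^{-\frac{d_0^2}{2d_0+4}}\le Q(\bar\mu_\tau)\le C\Big(\frac{\log\tau}{\tau}\Big)^{\frac{d_0}{d_0+2}}.$$

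The proof is in Appendix A.1. In particular, (3) has no stationary solution with a bounded density and finite second moment. Since $Q\to0$, the Gram matrix of any fixed number of independent data points tends in probability to the identity.

### 3.3. Shape of the learned kernel

Let $B_r$ be the centred ball of radius $r$. The Barenblatt density is
$$\sigma(\xi)=c_d(1-|\xi|^2)_+,\qquad c_d=\frac{d+2}{2|B_1|}.$$
Put $\sigma_r=r^{-d}\sigma(\cdot/r)$. The Fourier transform of $\sigma$ is the Bessel kernel
$$\mathsf B_d(z)=\Gamma\big(\tfrac d2+2\big)\Big(\frac2{|z|}\Big)^{\frac d2+1}J_{\frac d2+1}(|z|).$$

**Theorem 3.2** (Non-asymptotic Bessel law for particle SGD). *Assume (A.1)–(A.3). Let $N\ge1$, $h\le h_0$ and $\tau=mh/\alpha\ge1$. Define*
$$R=\Big(\frac{(d+2)^2(2\pi)^d\|p\|_2^2}{|B_1|}\,\tau\Big)^{\frac1{d+2}},\qquad \delta=\frac{\log(2+\tau)}{\tau^{2/(d+2)}}+\tau^{\frac d{d+2}}\Big(h+\frac1N+\gamma\Big).$$
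*Then*
$$\mathbb E\sup_{z\ne0}\frac{|K_m(z/R)-\mathsf B_d(z)|^2}{|z|^2}\le\frac{\mathbb E\,W_2^2(\mu_m,\sigma_R)}{R^2}\le C(\delta^{1/5}+\delta).\tag{4}$$

The proof is in Appendix A.2. At the equilibrium with $h=\eta/N$, we have $\delta\to0$ exactly when
$$m/N\to\infty\quad\text{and}\quad m/N^{2+2/d}\to0 .$$
The same window applies whenever $\|p_+-p_-\|_{H^1}=O(N^{-1/2})$. The limit $\mathsf B_d$ changes sign and decays polynomially, so it is far from Gaussian.

Letting $N\to\infty$ proves the behaviour predicted in [7] for these interaction potentials, in every dimension and with a rate.

**Corollary 3.3** (Self-similarity of the mean-field flow). *Assume (A.1)–(A.3) and $P_+=P_-$. For $\tau\ge1$,*
$$W_2^2(\bar\mu_\tau,\sigma_R)\le CR^2\Big(\frac{\log(2+\tau)}{\tau^{2/(d+2)}}\Big)^{1/5}.$$

The proof is in Appendix A.3.

### 3.4. Crossover to a Gaussian kernel

The mean-field flow keeps the Bessel shape forever. The next result shows that the algorithm does not.

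**Theorem 3.4** (Sharpness of the horizon and Gaussian limit). *Assume (A.1)–(A.3) and $P_+=P_-$, and suppose that $G$ is radial and non-increasing. Fix $\eta>0$, let $h=\eta/N$, and let $N\to\infty$.*

*(i) If $m/N^{2+2/d}\to\infty$, then $h\sqrt m/R\to\infty$. Moreover, for large $N$ and with constants that may depend on $\eta$,*
$$\mathbb E M(\mu_m)\le Cmh^2,\qquad \mathbb E\,\mu_m\big(|\xi|\ge ch\sqrt m\big)\ge c .$$
*In particular, $\mathbb EK_m(\cdot/R)$ has no continuous pointwise limit.*

*(ii) If $m/N^4\to\infty$, then for every $t\in\mathbb R^d$,*
$$K_m\Big(\frac{t}{h\sqrt m}\Big)\to\exp\big(-\tfrac12\,t\cdot\Sigma t\big)\quad\text{in }L^1(\mathbb P),\qquad \Sigma=\operatorname{Cov}(x).$$

The proof is in Appendix A.4. For $d=1$ the two thresholds coincide, so the kernel changes from Bessel to Gaussian at $m\asymp N^4$.

Such data exist in every dimension. Let $H$ be the self-convolution of a smooth, non-negative, compactly supported radial function on $\mathbb R^{d+2}$, and take $p(x)\propto H(x,0,0)$. Then $\widehat H\ge0$ is radial and $\widehat p(\xi)\propto\int_{|\xi|}^\infty t\widehat H(t)\,dt$. Hence $G=\widehat p^{\,2}$ is radial and non-increasing.

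## 4. Conclusions

At the equilibrium, kernel alignment keeps shrinking the bandwidth, at a rate set by the intrinsic dimension of the data. For data with an $H^1$ density, the algorithm learns a universal Bessel kernel for $N\ll m\ll N^{2+2/d}$ iterations.

Several questions remain open. We do not claim that the exponent $1/5$ in (4) is optimal. The behaviour beyond the horizon is proved only for radial non-increasing $G$. Even there, for $d\ge2$, we identify the scale but not the shape when $N^{2+2/d}\ll m\lesssim N^4$. Finally, Theorem 3.2 covers a signal of strength $\gamma$ only for $\tau\ll\gamma^{-1-2/d}$.

## Appendix A. Proofs of main theoretical results

**Notation.** For a symmetric probability measure $\mu$, we write $K=\widehat\mu$ and $I(\mu)=\int|z|^2K^2d\nu$. The symbol $\iint$ denotes integration against $\mu(d\xi)\mu(d\zeta)$, and $\omega=\xi-\zeta$. For a Lipschitz vector field $b$, put
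$$\mathcal T(\mu,b)=-\int b\cdot\nabla G*\mu\,d\mu=-\frac12\iint(b(\xi)-b(\zeta))\cdot\nabla G(\omega).$$
A subscript $j$ means evaluation at $\mu_j$, and $\mathbb E_j$ is the conditional expectation given the state after $j$ iterations. By (2), for odd $b$,
$$\mathbb E_j\frac1N\sum_kb(\xi_j^k)\cdot(\xi^k_{j+1}-\xi^k_j)=\theta\,\mathcal T(\mu_j,b)+h\int b\cdot\nabla V\,d\mu_j.\tag{5}$$

We also use the following volume inequality. If $X$ has density $f$, $\Phi$ is an orientation-preserving diffeomorphism, and $\varphi$ is a positive probability density, then
$$\mathbb E\log\det D\Phi(X)\le\log\|f\|_\infty-\mathbb E\log\varphi(\Phi(X)).\tag{6}$$
This is Jensen's inequality applied to $\mathbb E[\varphi(\Phi(X))\det D\Phi(X)/f(X)]\le1$.

### A.1. Proof of Theorem 3.1

Let $\Phi_\tau$ be the flow of the bounded velocity field $v=-\nabla G*\bar\mu_\tau$, and let $X\sim\bar\mu_0$. Then $M(\bar\mu_\tau)\le C(1+\tau)^2$, and
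$$\frac d{d\tau}\mathbb E\log\det D\Phi_\tau(X)=-\iint\Delta G(\omega)=I(\bar\mu_\tau).$$
Apply (6) with $\varphi$ the centred Gaussian of covariance $(1+\tau)^2\mathrm{Id}$. This gives $\int_0^\tau I\le C\log(2+\tau)$.

We have $Q'=-2\int|v|^2d\bar\mu\le0$. Splitting the integral that defines $Q$ at $|z|=r$ therefore gives
$$\tau Q(\bar\mu_\tau)\le\int_0^\tau Q\le C\tau r^{d_0}+Cr^{-2}\log(2+\tau).$$
The choice $r=(\log\tau/\tau)^{1/(d_0+2)}$ proves the upper bound on $Q$.

Next, $|(\sqrt M)'|\le(\int|v|^2d\bar\mu)^{1/2}=(-Q'/2)^{1/2}$. By Cauchy–Schwarz,
$$\sqrt{M(\bar\mu_{2\tau})}-\sqrt{M(\bar\mu_\tau)}\le\sqrt{\tau Q(\bar\mu_\tau)} .$$
Summing over dyadic times proves the upper bound on $M$.

Finally, $K(z)\ge1-|z|^2M/2\ge1/2$ when $|z|\le M^{-1/2}$. Hence $Q\ge c\min(1,M^{-d_0/2})$. Each upper bound now yields the lower bound on the other quantity. ∎

### A.2. Proof of Theorem 3.2

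Under (A.3), $\nu$ has the density $w=p*p(-\cdot)$, and $G=|\widehat p|^2$, $V=|\widehat q|^2$. Set $\kappa=\frac12(2\pi)^d\|p\|_2^2$, so that
$$R^{d+2}=4\kappa c_d(d+2)\tau .$$
The four lemmas below are proved in Appendix B.

**Step 1: The interaction acts as a pressure.**

**Lemma A.1** (Bounds by the energy). *For every symmetric probability measure $\mu$ with finite second moment and every $L>0$,*
$$\int_{B_L}K^2dz\le C_LQ,\qquad \mu(B_1)\le C\sqrt Q,\qquad \iint(|\omega|+|\omega|^2)|\nabla G(\omega)|\le CQ,$$
$$\int|\xi||\nabla V|\,d\mu\le C\gamma\sqrt Q,\qquad |2\mathcal T(\mu,\mathrm{id})-dQ|\le C\sqrt{IQ}.$$

**Lemma A.2** (Volume growth of the SGD map). *For $h\le h_0$,*
$$\theta\sum_{j<m}\mathbb E(I_j+\gamma+h)\le C\delta R^2 .$$

Fix a real even Schwartz function $g$ with $\int g^2=1$ and $\widehat g$ supported in $B_1$. For $\ell\ge1$, put $g_\ell=\ell^{-d/2}g(\cdot/\ell)$, $\chi=g_\ell^2$ and $u=\chi*\mu$.

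**Lemma A.3** (Pressure estimate). *We have $Q\le2\kappa\|u\|_2^2+C\ell^2I$. If $\psi$ is convex and $\Delta\psi\le\Lambda$, then*
$$\mathcal T(\mu,\nabla\psi*\chi)\ge\kappa\int u^2\Delta\psi-C\Lambda\big(Q/\ell+\sqrt{IQ}\big).$$

Here and below, $\Delta\psi\le\Lambda$ is meant in the sense of distributions. For convex $\psi$, it implies $\psi\in C^{1,1}$ and $0\le D^2\psi\le\Lambda\,\mathrm{Id}$.

**Step 2: Transport potentials with bounded Laplacian.** Let $\mathcal C(u)$ be the maximum of $\mathbb E[X\cdot X']$ over couplings of $X\sim u$ and $X'\sim\sigma$. Then $\mathcal C(u)\ge0$, and
$$W_2^2(u,\sigma_r)=M(u)+r^2M(\sigma)-2r\,\mathcal C(u).\tag{7}$$
By Kantorovich duality [22], $\mathcal C(u)$ is the infimum of
$$\mathcal J_u(\psi)=\int\psi\,u+\int\psi^*\sigma$$
over convex $1$-Lipschitz functions $\psi$, where $\psi^*$ is the Legendre transform.

Lemma A.3 cannot be applied to the optimal potential, whose Hessian is not controlled. We therefore define
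$$\mathcal C_\Lambda(u)=\inf_{\psi\in\mathcal S_\Lambda}\mathcal J_u(\psi),\qquad \mathcal S_\Lambda=\{\psi\text{ convex and $1$-Lipschitz}:\ \Delta\psi\le\Lambda\}.$$
Let $F(\boldsymbol\xi)=\mathcal C_\Lambda(\chi*\mu)$, viewed as a function of $\boldsymbol\xi=(\xi^1,\dots,\xi^N)$. Write $S=\|\sigma\|_2^2$.

**Lemma A.4** (Constrained transport). *Let $u=\chi*\mu$, where $\mu$ is the measure associated with $\boldsymbol\xi$.*

*(a) We have $\mathcal C(u)\le\mathcal C_\Lambda(u)\le\mathcal C(u)+d/(2\Lambda)$, and $\mathcal C_\Lambda(u)$ is attained by an even function $\psi$.*

*(b) For $r\ge(d+1)/\Lambda$, this minimizer satisfies*
$$r\int u^2\Delta\psi\ge(d+1)\|u\|_2^2-r^{-d}S .$$

*(c) With $b=\nabla\psi*\chi$, every configuration $\boldsymbol\zeta$ satisfies*
$$F(\boldsymbol\zeta)\ge F(\boldsymbol\xi)+\frac1N\sum_kb(\xi^k)\cdot(\zeta^k-\xi^k).$$

*(d) For every $r>0$, $\;4c_d\big(rM(\sigma)-\mathcal C(u)\big)\le r^{d+1}\|u\|_2^2-rS$.*

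**Step 3: One iteration.** Fix $\varepsilon\in(0,1]$, and set
$$\ell=\varepsilon^{-2},\qquad r_0=\varepsilon R,\qquad \Lambda=(d+1)/r_0 .$$
Define increasing radii implicitly by $r_{j+1}-r_j=4\kappa c_d\theta\,r_{j+1}^{-d-1}$. The mean value theorem and Bernoulli's inequality give
$$\frac{R^{d+2}}m\Big(1-(d+1)\frac{r_{j+1}-r_j}{r_0}\Big)\le r_{j+1}^{d+2}-r_j^{d+2}\le\frac{R^{d+2}}m .$$
Summing the upper bounds gives $r_m\le(1+\varepsilon)R$. Since $R^{d+2}/m\le C$, summing the lower bounds gives $r_m^{d+2}\ge R^{d+2}-C/\varepsilon$. As $R\ge c$, we conclude that
$$|r_m-R|\le\varepsilon R+C/\varepsilon,\qquad \Lambda r_j\le C/\varepsilon\quad(j\le m).\tag{8}$$

Put $\tilde I_j=I_j+\gamma$. By (5), Lemma A.1 and $\gamma\le1$,
$$\mathbb E_jM_{j+1}-M_j=\theta dQ_j+O\Big(\theta\sqrt{\tilde I_jQ_j}+\theta h\Big).\tag{9}$$

The field $b$ in Lemma A.4(c) is odd and $\Lambda$-Lipschitz, so $|b(\xi)|\le\Lambda|\xi|$. Write $r=r_{j+1}$ and average that inequality over the new sample. By (5) and Lemmas A.1, A.3 and A.4(b),
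$$r(\mathbb E_jF_{j+1}-F_j)\ge\kappa\theta\big((d+1)\|u_j\|_2^2-r^{-d}S\big)-\frac{C\theta}\varepsilon\Big(\frac{Q_j}\ell+\sqrt{\tilde I_jQ_j}\Big).\tag{10}$$
Because of Lemma A.4(c), the noise contributes no error to (10).

Now consider the constrained version of (7),
$$Z_j=M_j+r_j^2M(\sigma)-2r_jF_j .$$
Since $r^2-r_j^2\le2r(r-r_j)$,
$$Z_{j+1}-Z_j\le(M_{j+1}-M_j)-2r(F_{j+1}-F_j)+2(r-r_j)\big(rM(\sigma)-F_j\big).$$
By Lemma A.4(a) and (d), the last term is at most $2\kappa\theta(\|u_j\|_2^2-r^{-d}S)$. Insert (9), (10) and the first bound of Lemma A.3. The leading terms cancel:
$$2\kappa\theta\Big[d\|u_j\|_2^2-\big((d+1)\|u_j\|_2^2-r^{-d}S\big)+\big(\|u_j\|_2^2-r^{-d}S\big)\Big]=0 .$$
Applying Young's inequality to the remaining terms, we obtain
$$\mathbb E_jZ_{j+1}-Z_j\le C\theta\big(\varepsilon Q_j+\varepsilon^{-4}\tilde I_j+h\big).\tag{11}$$

**Step 4: Summation.** Let $\mathcal Q=\theta\sum_{j<m}\mathbb EQ_j$ and $\mathcal D=\mathbb EW_2^2(\mu_m,\sigma_R)<\infty$. Note that $\delta R^2\ge c$ and $\mathbb EZ_0\le C+\varepsilon^2R^2$. Summing (11) and using Lemma A.2 gives
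$$\mathbb EZ_m\le C(\varepsilon R^2+\varepsilon\mathcal Q+\varepsilon^{-4}\delta R^2).$$

By (7) and Lemma A.4(a), $W_2^2(u_m,\sigma_{r_m})\le Z_m+C\ell^2+2\varepsilon R^2$. Also $W_2(\mu_m,u_m)\le C\ell$ and $W_2(\sigma_{r_m},\sigma_R)\le|r_m-R|$. Together with (8), these bounds give
$$\mathcal D\le C(\varepsilon R^2+\varepsilon\mathcal Q+\varepsilon^{-4}\delta R^2).\tag{12}$$

Summing (9) and using Cauchy–Schwarz gives $d\mathcal Q\le\mathbb EM_m+C\sqrt{\delta R^2\mathcal Q}+C\delta R^2$. Since $\mathbb EM_m\le2\mathcal D+2R^2$, it follows that
$$\mathcal Q\le C(\mathcal D+R^2+\delta R^2).$$
Insert this in (12). For $\varepsilon$ at most a small constant $\varepsilon_0$, the term $C\varepsilon\mathcal D$ is absorbed on the left, so
$$\mathcal D\le CR^2(\varepsilon+\varepsilon^{-4}\delta).$$
The choice $\varepsilon=\min(\varepsilon_0,\delta^{1/5})$ proves the second inequality in (4). The first holds because $\xi\mapsto\cos(z\cdot\xi/R)$ is $|z|/R$-Lipschitz. We have also shown that
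$$\mathbb EM_m+\mathcal Q\le CR^2(1+\delta).\tag{13}$$
∎

### A.3. Proof of Corollary 3.3

Fix $\tau$, and take $m=N$ and $h=\alpha\tau/N$. We use the standard coupling [23] of each particle with the characteristic $\bar\xi^k$ of (3) that starts at the same point.

The field $\nabla G$ is bounded and Lipschitz. The martingale part of (1) has total variance $O(mh^2)=O_\tau(1/N)$. Replacing $\bar\mu$ by the symmetrized empirical measure of the independent characteristics changes the velocity by $O(1/N)$ in mean square. The time discretization error is $O_\tau(h)$. Gronwall's inequality therefore gives
$$\mathbb E|\xi_m^k-\bar\xi^k(\tau)|^2\le C_\tau/N .$$
With the law of large numbers, this yields $\mathbb EW_2^2(\mu_m,\bar\mu_\tau)\to0$. Now let $N\to\infty$ in (4). The limiting value of $\delta$ is bounded for $\tau\ge1$, so $\delta\le C\delta^{1/5}$. ∎

### A.4. Proof of Theorem 3.4

Put $s=mh^2$. In both parts $m/N^{2+2/d}\to\infty$, so $\delta\to\infty$ and $\delta R^2\asymp s$. Thus $\sqrt s/R\to\infty$, and (13) gives
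$$\mathbb EM_m+\mathcal Q\le Cs,\qquad \frac1m\sum_{j<m}\mathbb EQ_j\le Ch.\tag{14}$$

By hypothesis, $-\nabla G(\omega)$ is a non-negative multiple of $\omega$. Hence $\mathcal T(\mu,\nabla f)\ge0$ for convex $f$. In particular $\mathbb EM_j$ is non-decreasing, and $\mathbb EM_j\le Cs$ for all $j\le m$.

**Part (i).** The function $\xi\mapsto\mathbb E[|z|^2\sin^2(z\cdot\xi)]$ is continuous and positive away from $0$, and tends to $\mathbb E|z|^2/2$ at infinity. Also $\mathbb E_j[(Y-K_j(z)/\alpha)^2\mid z]\ge1$. So a particle outside $B_1$ has mean square increment at least $ch^2$.

Let $L=A\sqrt s$ and $f(\xi)=\sqrt{L^2+|\xi|^2}-L$. This function is convex, and $D^2f\ge(c/L)\mathrm{Id}$ on $B_{2L}$. Taylor's formula and (5), followed by Lemma A.1, Markov's inequality and (14), give
$$\mathbb E\int f\,d\mu_m\ge\frac{ch^2}L\sum_{j<m}\mathbb E\mu_j(B_L\setminus B_1)\ge\frac{cs}L\big(1-C\sqrt h-CA^{-2}\big).$$
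Fix $A$ large. Since $f(\xi)\le|\xi|$, we get $\mathbb E\int|\xi|d\mu_m\ge c\sqrt s$. The Paley–Zygmund inequality and (14) then give $\mathbb E\mu_m(|\xi|\ge c\sqrt s)\ge c$.

The measures $\mathbb E\mu_m$, rescaled by $R$, are therefore not tight. The last assertion follows from Lévy's continuity theorem.

**Part (ii), Step 1: The interaction is negligible.** Write $\langle\omega\rangle=\sqrt{1+|\omega|^2}$. The function $\Psi=\iint\langle\omega\rangle$ is convex in the particle positions. Its gradient in $\xi^k$ is $2b(\xi^k)/N$, where $b=\nabla\langle\cdot\rangle*\mu$.

Every atom of $\mu$ contributes non-negatively to $\omega\cdot(b(\xi)-b(\zeta))$. The atom at $\zeta$ contributes at least $|\omega|^2/(2N\langle\omega\rangle)$. Hence
$$\mathbb E_j\Psi_{j+1}-\Psi_j\ge2\theta\,\mathcal T(\mu_j,b)\ge\frac\theta{2N}\iint\frac{|\omega||\nabla G(\omega)|}{\langle\omega\rangle}.$$
We have $\mathbb E\Psi_m\le C\sqrt s$ by (14), and $\iint\langle\omega\rangle|\omega||\nabla G(\omega)|\le CQ$ by Lemma A.1. Summing over $j$ and using Cauchy–Schwarz gives
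$$\mathcal R:=\theta\sum_{j<m}\mathbb E\iint|\omega||\nabla G(\omega)|\le C(N\sqrt s\cdot s)^{1/2}=o(s),\tag{15}$$
because $s/N^2=\eta^2m/N^4\to\infty$.

**Step 2: The noise averages out.** Put $e=t/\sqrt s$, which satisfies $|e|\le1$ for large $N$. Let $k_j=K_j(e)$, $z=z_j$ and $\beta=Y_j-K_j(z)/\alpha$. Taylor's formula gives $k_{j+1}-k_j=A_j+A_j'+O(m^{-3/2})$, where
$$A_j=\tfrac12h\beta\,(e\cdot z)\big(K_j(z-e)-K_j(z+e)\big),$$
$$A'_j=-\tfrac14h^2\beta^2(e\cdot z)^2\big(k_j-\tfrac12K_j(2z+e)-\tfrac12K_j(2z-e)\big).$$
Constants may now depend on $t$.

By (5), $|\mathbb E_jA_j|\le\theta|e|^2\iint|\omega||\nabla G(\omega)|$. Since $w$ is bounded with compact support, Lemma A.1 gives $\mathbb E_jA_j^2\le CQ_j/m$. We also have $|A'_j|\le C/m$. Using $\beta^2=1+O(|K_j(z)|)$, $\mathbb Ezz^{\mathsf T}=2\Sigma$ and Lemma A.1 again, we find
$$\mathbb E_jA_j'=-\frac{t\cdot\Sigma t}{2m}k_j+O\Big(\frac{\sqrt{Q_j}}m\Big).$$

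Thus $k_{j+1}$ equals $(1-\frac{t\cdot\Sigma t}{2m})k_j$ plus a martingale difference and a remainder. By (14), the martingale differences have total variance $O(h+1/m)$. By (14) and (15), the remainders have total $L^1$ norm $O(\mathcal R/s+\sqrt h+m^{-1/2})=o(1)$. Since $k_0\to1$ in $L^1$, solving the linear recursion gives $k_m\to\exp(-t\cdot\Sigma t/2)$ in $L^1$. ∎

## Appendix B. Proofs of auxiliary results

Since $p\in H^1$ has compact support, $w$ is even and belongs to $C^2_c$. It satisfies
$$0\le w\le w(0)=\|p\|_2^2,\qquad w(z)\ge w(0)-C|z|^2,\qquad |\nabla w|^2\le Cw .$$
The last bound is Glaeser's inequality for non-negative functions with bounded Hessian.

### B.1. Proof of Lemma A.1

The first bound is a classical argument of Wiener. Let $\vartheta$ be the self-convolution of a non-negative even bump, so narrow that $w\ge w(0)/2$ on the support of $\vartheta$. Then $\widehat\vartheta\ge0$, and for every $z_0$,
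$$\int\vartheta(z-z_0)K^2dz=\iint e^{iz_0\cdot\omega}\widehat\vartheta(\omega)\le\iint\widehat\vartheta(\omega)=\int\vartheta K^2dz\le CQ .$$
A finite cover of $B_L$ gives $\int_{B_L}K^2\le C_LQ$.

Let $f\in L^2$ be real and supported in a fixed ball. Then $|\widehat f|^2$ is the Fourier transform of $f*f(-\cdot)$, which has bounded support and is at most $\|f\|_2^2$ in absolute value. Hence
$$\iint|\widehat f(\omega)|^2\le C\|f\|_2^2\,Q,\qquad \int|\widehat f|^2d\mu\le C\|f\|_2^2\sqrt Q.\tag{16}$$

Choosing a bump $f$ with $|\widehat f|\ge1$ on $B_1$ gives the second bound.

For the third, use $|\nabla G|\le|\widehat p|^2+|\nabla\widehat p|^2$, and apply (16) to $p$, to $x_ip$, and to their first derivatives.

For the fourth, use $|\xi||\nabla V|\le|\xi|^2|\widehat q|^2+|\nabla\widehat q|^2$, and apply (16) to $\partial_iq$ and $x_iq$.

Finally, integration by parts gives
$$-\omega_i\partial_jG(\omega)=\int e^{iz\cdot\omega}(\delta_{ij}w+z_j\partial_iw)\,dz.\tag{17}$$
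Taking the trace, $2\mathcal T(\mu,\mathrm{id})=dQ+\int(z\cdot\nabla w)K^2$. Glaeser's inequality, Cauchy–Schwarz and the first bound give
$$\int|z||\nabla w|K^2dz\le C\sqrt{IQ},\tag{18}$$
which proves the last claim. ∎

### B.2. Proof of Lemma A.2

For a fixed sample $(Y,z)$, the update (1) is a map $T:\mathbb R^{Nd}\to\mathbb R^{Nd}$. Its derivative is $DT=\mathrm{Id}-hA\otimes zz^{\mathsf T}$, where
$$A_{kl}=\Big(Y-\frac{K(z)}\alpha\Big)\cos(z\cdot\xi^k)\,\delta_{kl}+\frac{\sin(z\cdot\xi^k)\sin(z\cdot\xi^l)}{\alpha N}.$$
The matrix $A$ is symmetric and $\|A\|\le1+2/\alpha$. For $h\le h_0$ we thus have $\|DT-\mathrm{Id}\|\le1/2$. So $T$ is a diffeomorphism, and
$$\frac1N\log\det DT\ge-\frac{h|z|^2}N\operatorname{tr}A-Ch^2\ge\theta|z|^2K(z)^2-h|z|^2YK(z)-C\theta\Big(h+\frac1N\Big).$$

Put $w_q=q*q(-\cdot)$. Since $|q|\le p$, we have $|w_q|\le\min(w,\gamma)\le\sqrt{\gamma w}$. Therefore
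$$\big|\mathbb E[|z|^2YK(z)]\big|=\Big|\int|z|^2Kw_q\Big|\le C\sqrt{\gamma I}.$$
By Young's inequality, the map $T_j$ of iteration $j$ satisfies
$$\frac1N\mathbb E_j\log\det DT_j(\boldsymbol\xi_j)\ge\frac\theta2I_j-C\theta\Big(h+\frac1N+\gamma\Big).\tag{19}$$

Condition on all the samples, and apply (6) to $\Phi=T_{m-1}\circ\dots\circ T_0$. Take $f=f_0^{\otimes N}$, and let $\varphi$ be the centred Gaussian on $\mathbb R^{Nd}$ of covariance $(1+\tau)^2\mathrm{Id}$. A particle moves by at most $Ch$ per iteration, so $\mathbb EM_m\le C(1+\tau)^2$. Averaging over the samples gives
$$\sum_{j<m}\mathbb E\log\det DT_j(\boldsymbol\xi_j)\le CN\log(2+\tau).$$
Combine this with (19), and note that $\delta R^2\asymp\log(2+\tau)+\tau(h+1/N+\gamma)$. ∎

### B.3. Proof of Lemma A.3

By Plancherel, $2\kappa\|u\|_2^2=w(0)\int\widehat\chi^2K^2\ge\int w\widehat\chi^2K^2$. Since $\widehat\chi(z)^2\ge1-C\ell^2|z|^2$, the first claim follows.

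Let $b=\nabla\psi*\chi$. Then
$$b(\xi)-b(\zeta)=\int_0^1\!\!\int D^2\psi(a)\,\omega\;g_\ell(\zeta+t\omega-a)^2\,da\,dt .$$
Because $\|g_\ell\|_2=1$ and $\|\nabla g_\ell\|_2=C/\ell$, replacing the square by $g_\ell(\xi-a)g_\ell(\zeta-a)$ causes an error of at most $C\Lambda|\omega|^2/\ell$. Put $\mu_a=g_\ell(\cdot-a)\mu$. Lemma A.1 and (17) give
$$\mathcal T(\mu,b)=\frac12\sum_{i,j}\int\partial_{ij}\psi(a)\int(\delta_{ij}w+z_j\partial_iw)|\widehat\mu_a|^2\,dz\,da+O(\Lambda Q/\ell).\tag{20}$$

A direct computation shows that $\int|\widehat\mu_a(z)|^2da=(K^2*\pi_\ell)(z)$, where $\pi_\ell=(2\pi)^{-d}\widehat g_\ell^{\,2}$ is a probability density supported in $B_{1/\ell}$. The function $|z||\nabla w|$ is Lipschitz with compact support. By (18) and Lemma A.1, the terms of (20) that contain $\nabla w$ are bounded by
$$C\Lambda\int|z||\nabla w|\,(K^2*\pi_\ell)\,dz\le C\Lambda\big(\sqrt{IQ}+Q/\ell\big).$$

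For the remaining term, write $u(a)=\int g_\ell(\xi-a)\,\mu_a(d\xi)$. Fourier inversion and Cauchy–Schwarz give $u(a)^2\le(2\pi)^{-d}\int_{B_{1/\ell}}|\widehat\mu_a|^2$. Hence
$$2\kappa u(a)^2\le w(0)\int_{B_{1/\ell}}|\widehat\mu_a|^2\le\int w|\widehat\mu_a|^2+\frac C{\ell^2}\int_{B_1}|\widehat\mu_a|^2 .$$
Multiply by $\Delta\psi(a)\in[0,\Lambda]$ and integrate in $a$. The last term contributes at most $C\Lambda Q/\ell^2$, by Lemma A.1. Inserting the result in (20) proves the lemma. ∎

### B.4. Proof of Lemma A.4

A continuous function $f$ satisfies $\Delta f\le\Lambda$ exactly when $f-\Lambda|x|^2/(2d)$ has the super-mean-value property. Consequently:

(∗) *A continuous pointwise infimum of continuous functions with Laplacian at most $\Lambda$ has Laplacian at most $\Lambda$.*

**Part (a).** The lower bound is immediate. For the upper bound, let $\psi$ be convex and $1$-Lipschitz. Its Moreau envelope $\inf_{x'}\{\psi(x')+\frac\Lambda{2d}|x-x'|^2\}$ belongs to $\mathcal S_\Lambda$ and lies below $\psi$. The Legendre transform of the envelope is $\psi^*(y)+\frac d{2\Lambda}|y|^2$, which gives the bound.

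Normalize a minimizing sequence by $\psi(0)=0$, so that $\psi^*\ge0$. The Arzelà–Ascoli theorem and Fatou's lemma give a minimizer. The functional $\mathcal J_u$ is convex and invariant under reflection, so the even part of a minimizer is a minimizer.

**Part (b).** We first show that the convexity and Lipschitz constraints may be dropped. Let $f$ be continuous, with $f-\psi$ bounded and $\Delta f\le\Lambda$. The largest convex $1$-Lipschitz minorant of $f$ is
$$\Pi f(x)=\inf\Big\{\sum_i\lambda_if(x+v_i)+\Big|\sum_i\lambda_iv_i\Big|\Big\},$$
where the infimum runs over finite probability vectors $(\lambda_i)$ and vectors $v_i\in\mathbb R^d$. By (∗), $\Pi f\in\mathcal S_\Lambda$. The functions $f$ and $\Pi f$ have the same affine minorants with slope in $B_1$, so $(\Pi f)^*=f^*$ on $B_1$. Therefore
$$\mathcal J_u(f)\ge\mathcal J_u(\Pi f)\ge\mathcal J_u(\psi).\tag{21}$$

Next we compute the first variation. Since $\mathcal J_u(\psi)<\infty$, the function $\psi^*$ is finite in the open unit ball and differentiable almost everywhere there. At a point $y$ of differentiability, $\nabla\psi^*(y)$ is the unique maximizer of $x\cdot y-\psi(x)$, and hence the unique solution of $\nabla\psi(x)=y$.

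Put $J=\det D^2\psi$ and $\rho=\sigma(\nabla\psi)J$. The area formula for the Lipschitz map $\nabla\psi$ gives, for $v\in C_c$,
$$\int v(\nabla\psi^*)\,\sigma=\int v\rho,\qquad \int\sigma(\nabla\psi)^2J=S.\tag{22}$$
At each such $y$, the quotient $((\psi-tv)^*(y)-\psi^*(y))/t$ is bounded by $\|v\|_\infty$ and tends to $v(\nabla\psi^*(y))$ as $t\downarrow0$. If $\Delta(\psi-v)\le\Lambda$, then (21) applies to $\psi-tv$ for $0<t\le1$. We obtain
$$\int v\,(\rho-u)\ge0.\tag{23}$$

We claim that
$$\rho\ge u\quad\text{almost everywhere on }\{\Delta\psi<\Lambda\}.\tag{24}$$
Let $x_0$ be a Lebesgue point of $\Delta\psi$ and of $\rho-u$, with $\Delta\psi(x_0)<\Lambda$. In the ball $x_0+B_s$, solve $-\Delta v=\Lambda-\Delta\psi$ with zero boundary values, and extend $v$ by zero.

The function $\psi-v-\Lambda|x|^2/(2d)$ is the harmonic replacement, in this ball, of a superharmonic function. It is therefore superharmonic, and (23) applies. The maximum principle gives $0\le v\le\Lambda s^2/(2d)$. For small $s$,
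$$\int v=\int_{x_0+B_s}(\Lambda-\Delta\psi)\,\frac{s^2-|x-x_0|^2}{2d}\,dx\ge c(x_0)\,s^{d+2},$$
with $c(x_0)>0$. Thus (23) reads $(\rho-u)(x_0)\int v+o(s^{d+2})\ge0$. Letting $s\to0$ proves (24).

We now show that, almost everywhere,
$$r\,u^2\Delta\psi+r^{-d}\sigma(\nabla\psi)^2J\ge(d+1)u^2.\tag{25}$$
This is clear where $u=0$. Where $\Delta\psi=\Lambda$, it follows from $r\Lambda\ge d+1$. Elsewhere, (24) gives $J>0$ and $\sigma(\nabla\psi)^2J\ge u^2/J$. The $d$ eigenvalues of $rD^2\psi$ and the number $r^{-d}/J$ have product $1$, so their sum is at least $d+1$. This proves (25). Integrating it and using (22) proves (b).

**Part (c).** We first show that $F$ is convex. Let $\psi_0,\psi_1$ be minimizers for two configurations $\boldsymbol\xi_0,\boldsymbol\xi_1$, and let $t\in(0,1)$. Define
$$\psi_t(x)=\inf\{(1-t)\psi_0(x+v_0)+t\psi_1(x+v_1):\ (1-t)v_0+tv_1=0\}.$$
This function is finite, since $\psi_0^*(0)$ and $\psi_1^*(0)$ are finite. It is convex and $1$-Lipschitz, so $\psi_t\in\mathcal S_\Lambda$ by (∗). Moreover,
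$$\psi_t^*=(1-t)\psi_0^*+t\psi_1^*,\qquad \psi_t((1-t)x_0+tx_1)\le(1-t)\psi_0(x_0)+t\psi_1(x_1).$$
Take $x_i=\pm\xi_i^k+a$, and average over $k$, the sign and $a\sim\chi$. This gives
$$F((1-t)\boldsymbol\xi_0+t\boldsymbol\xi_1)\le(1-t)F(\boldsymbol\xi_0)+tF(\boldsymbol\xi_1).$$

The smooth function $\boldsymbol\zeta\mapsto\frac1N\sum_k(\psi*\chi)(\zeta^k)+\int\psi^*\sigma$ lies above $F$ and agrees with it at $\boldsymbol\xi$. Every subgradient of the finite convex function $F$ at $\boldsymbol\xi$ must therefore equal the gradient of this function. This proves (c).

**Part (d).** This is the transport argument of [16]. By the theorems of Brenier and McCann [14, 22], there is a convex function $\phi$ whose gradient transports $\sigma$ optimally to $u$, and $\sigma=u(\nabla\phi)\det D^2\phi$ holds $\sigma$-almost everywhere. Here $D^2\phi$ is the Alexandrov Hessian. In particular,
$$\int\frac{\sigma^2}{\det D^2\phi}=\int u(\nabla\phi)\,\sigma=\|u\|_2^2 .$$

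We have $\nabla\sigma^2=-4c_d\,y\,\sigma$. The distributional Laplacian of $\phi$ dominates $\operatorname{tr}D^2\phi$. Testing against $(\sigma-t)_+^2$ and letting $t\downarrow0$ gives
$$4c_d\,\mathcal C(u)=-\int\nabla\phi\cdot\nabla\sigma^2\ge\int\sigma^2\operatorname{tr}D^2\phi\ge(d+1)rS-r^{d+1}\|u\|_2^2 .$$
The last step uses the arithmetic–geometric mean inequality $\operatorname{tr}D^2\phi+r^{d+1}/\det D^2\phi\ge(d+1)r$. Finally, $4c_dM(\sigma)=-\int y\cdot\nabla\sigma^2=dS$, and (d) follows. ∎
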